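\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{\bf Minimax Rates for Adversarial Sign-Corrupted\\ Isotonic Regression at Every Signal Strength}
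\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial sign-corrupted isotonic (\texttt{ASCI}) regression, a monotone signal is observed in Gaussian noise of unknown level $\sigma$, after an adversary has flipped the signs of any responses it likes. Shrotriya and Neykov obtained the rate $n^{-2/3}$ for signals that exceed a fixed and known constant $\eta>0$. We determine the minimax risk up to universal constants, with no logarithmic gap, for every $\eta\ge0$, every total variation $V$ and every $\sigma$. When $V=\sigma$, the risk passes through four regimes as $\eta$ decreases, from $n^{-2/3}$ to $n^{-1/4}$. One efficiently computable estimator attains all of these rates, with exponential tails, and is given none of $\eta$, $V$ and $\sigma$. Its guarantee needs no boundedness assumption. It also covers the magnitudes of monotone signals that change sign, which answers a question of Shrotriya and Neykov.
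\end{abstract}

\section{Introduction}

Isotonic regression estimates a sequence of means about which only the ordering is known. Its standard Gaussian form is the following.

\begin{definition}[Classical isotonic regression]\label{def:classical}
One observes $Y_i=\mu_i+\varepsilon_i$ for $i\in[n]$, where $\mu_1\le\dots\le\mu_n$, the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is unknown.
\end{definition}

In this model, adding a constant to the signal does not change the difficulty of the problem, and the least squares fit makes no use of $\sigma$. We study a corrupted version in which both the level of the signal and our ignorance of $\sigma$ affect the optimal rate.

\subsection{Adversarial sign-corrupted isotonic (\texttt{ASCI}) regression}

The model is due to Shrotriya and Neykov \cite{SN}. We state the observation scheme separately from the constraint on the signal.

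\begin{definition}[Sign-corrupted observations]\label{def:asci}
One observes
\[
R_i=\xi_i(\mu_i+\varepsilon_i),\qquad i\in[n],
\]
where the $\varepsilon_i$ are as in Definition~\ref{def:classical}. The signs $\xi_i\in\{-1,1\}$ are chosen by an adversary who sees $\bmu$ and all of the errors.
\end{definition}

\texttt{ASCI} regression is the problem of estimating $\bmu$ over
\[
\mathcal S^\uparrow(\eta,V):=\{\bmu\in\R^n:\ \eta\le\mu_1\le\dots\le\mu_n\le\mu_1+V\}.
\]
The main result of \cite{SN}, their Theorem~9, concerns an estimator called \texttt{ASCIFIT}. It assumes that $\eta>0$ is fixed and known, that $\sigma$ is bounded away from $0$ and $\infty$, that $\|\bmu\|^2/n$ is bounded, and that
$r_n\asymp\min\{\sigma^2,(\sigma^2V/n)^{2/3}+\sigma^2\log(n)/n\}$
tends to zero. For large $n$, $\delta=o(1/r_n)$ and $\gamma=o(\sqrt n)$, it gives
\begin{equation}\label{eq:SN}
\frac1n\|\widehat\bmu_{\rm ascifit}-\bmu\|^2\le C'\Big(\delta r_n+\frac{\gamma^2}{n}\Big)
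\quad\text{with probability at least }1-\delta^{-1}-2\gamma^{-2}.
\end{equation}
The factor $C'$ depends on the assumed bounds and grows as $\eta$ decreases.

Our upper bounds hold on a larger class. For $0\le k\le n$ let
\[
\U_k:=\{\bu\in\R^n:\ u_1\ge\dots\ge u_k,\ \ u_{k+1}\le\dots\le u_n\},\qquad \U:=\bigcup_{k=0}^n\U_k .
\]
We call the members of $\U$ \emph{valleys}. Write $\theta_i:=|\mu_i|$, and for $\eta,V\ge0$ set
\[
\Theta(\eta,V):=\{\bmu\in\R^n:\ \bth\in\U,\ \ \min_i\theta_i\ge\eta,\ \ \max_i\theta_i-\min_i\theta_i\le V\}.
\]
The target of estimation is $\bth$. On the subclass $\mathcal S^\uparrow(\eta,V)$ we have $\bth=\bmu$.

\subsection{Special cases}

\begin{example}[Symmetric Gaussian mixture]\label{ex:mixture}
Let the signs be fair coin flips, independent of each other and of the errors. Then the $R_i$ are independent with laws $P_{\mu_i,\sigma}$, where
\[
P_{x,s}:=\tfrac12\mathcal N(x,s^2)+\tfrac12\mathcal N(-x,s^2).
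\]
This is a case of \cite[Example~3]{SN}. Our lower bounds use only this adversary.
\end{example}

\begin{example}[Monotone signals of either sign]\label{ex:sign}
Every nondecreasing $\bmu$ with $\mu_n-\mu_1\le V$ lies in $\Theta(0,V)$. The signs of its entries are not identifiable in general. Indeed, in Example~\ref{ex:mixture} all vectors $(-1,\dots,-1,1,\dots,1)$ give the same distribution. This is why the target is $\bth$.
\end{example}

\subsection{Motivation and focus of our work}

Shrotriya and Neykov attribute the condition $\eta>0$ to their method, and suggest in their conclusion that unimodal regression could remove it. This leads to a quantitative question.

\begin{tcolorbox}
\textbf{Core question:} \emph{How does the minimax risk depend on $n$, $\eta$, $V$ and $\sigma$, all the way down to $\eta=0$? Can it be attained without knowing $\eta$, $V$ or $\sigma$?}
\end{tcolorbox}

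There are three obstacles.

\smallskip\noindent\textbf{Challenge I (A degenerate link).} The mean of $|R_i|$ has zero derivative in $\mu_i$ at the origin. Errors are therefore amplified where the signal is weak, and a global risk bound for the fitted means is not enough.

\smallskip\noindent\textbf{Challenge II (Signal resembles noise).} Increasing a weak signal has nearly the same effect on the data as increasing $\sigma$. So $\sigma$ must be estimated more accurately than at the rate $n^{-1/3}$ of \cite[Theorem~8]{SN}.

\smallskip\noindent\textbf{Challenge III (Weak and steep parts together).} A monotone fit overfits a steep part of the signal, which biases the estimate of $\sigma$. That bias is then amplified on the weak part.

\subsection{Prior and related work}

We know of no improvement on \eqref{eq:SN} since \cite{SN}. From that paper we take the plan of fitting the absolute responses, matching second moments, and inverting the folded normal mean. We also draw on two other bodies of work.

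\smallskip\noindent\underline{\textbf{Isotonic and unimodal regression:}}
Zhang \cite{Zhang} proved local and global risk bounds for isotonic least squares, and Shang \cite{Shang} recently gave its risk up to constants for each signal. Minimax lower bounds appear in \cite{BT,CGS}, and global bounds for unimodal least squares in \cite{Bellec,CL,FMR}. Baraud \cite{Baraud} studies both fits under heteroscedastic errors. These results concern the mean of the observed response, which in our problem confounds $\bth$ and $\sigma$. Restricting the range of an isotonic fit is an established idea \cite{LR}, and we choose the range by penalized model selection as in \cite{BM}. Our analysis of moment matching uses the fact that a monotone plug-in estimator of a smooth functional needs no bias correction. Mukherjee and Sen \cite{MS} showed this for the Grenander estimator.

\smallskip\noindent\underline{\textbf{Gaussian mixtures with unknown variance:}}
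For a constant signal, Example~\ref{ex:mixture} is a parametric mixture. The worst-case location error $n^{-1/8}$ for two components with unknown variance is known from Wu and Yang \cite{WY} and Dwivedi et al.\ \cite{Dwivedi}. The last term of our rate \eqref{eq:rate} is the local form of this parametric effect. We prove its necessity by the moment comparison method used in \cite{WY}.

\subsection{Main contributions}

For $a,v\ge0$ define
\begin{equation}\label{eq:rate}
\rho_n(a,v):=\min\Big\{1,\Big(\frac vn\Big)^{2/3}\Big\}+\Big(\frac{v\wedge\alpha}{n\alpha^2}\Big)^{2/3}+\frac1{n\alpha^6},
\qquad \alpha:=(a\vee n^{-1/8})\wedge1 .
\end{equation}

\begin{itemize}
\item \textbf{An adaptive estimator.} We construct an estimator whose risk on $\Theta(\eta,V)$ is at most $C\sigma^2\rho_n(\eta/\sigma,V/\sigma)$, where $C$ is universal. This holds for all $n\ge5$, $\eta\ge0$, $V\ge0$ and $\sigma>0$, and the data are the estimator's only input.
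\item \textbf{A matching lower bound.} No estimator does better by more than a universal factor. This is true even on $\mathcal S^\uparrow(\eta,V)$, with $\eta$ and $V$ known and $\sigma$ known within a factor of two.
\end{itemize}

For example, when $V=\sigma=1$ the minimax risk has the following orders.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Range of $\eta$ & $[0,n^{-1/8}]$ & $[n^{-1/8},n^{-1/16}]$ & $[n^{-1/16},1]$ & $[1,\infty)$\\
\midrule
Minimax risk & $n^{-1/4}$ & $n^{-1}\eta^{-6}$ & $(n\eta)^{-2/3}$ & $n^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}
The bound \eqref{eq:SN} describes the case where $\eta$ is of constant order. The table shows that positivity can be dropped, but that the rate must then change.

\subsection{Organization of the paper}

Section~\ref{sec:est} defines the estimator. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

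\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\|\bu\|_B^2:=\sum_{i\in B}u_i^2$. Scalar functions act on vectors coordinatewise. We write $\osc(\bu):=\max_iu_i-\min_iu_i$ and $\TV(\bu):=\sum_i|u_{i+1}-u_i|$. An \emph{interval} in $[n]:=\{1,\dots,n\}$ is a set of consecutive integers. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, are universal and may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$. Finally, $\ell_n:=1+\log n$ and $L:=\lceil\ell_n^2\rceil$.

\section{\texttt{MEDFIT}: An adaptive three-step estimation procedure}\label{sec:est}

\begin{definition}[Folded normal mean and its inverse]
Let $Z\sim\mathcal N(0,1)$. For $x,s\ge0$ put $f(x,s):=\E|x+sZ|$. For $y\ge0$ let $f^\dagger(y,s)$ be the unique $x\ge0$ with $f(x,s)=y\vee f(0,s)$, and put
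\[
Q(y,s):=s^2+f^\dagger(y,s)^2 .
\]
\end{definition}

For $y\ge f(0,s)$, the number $Q(y,s)$ is the second moment of the folded normal law with mean $y$ and scale $s$. Let $n\ge5$, $T_i:=|R_i|$ and $\bar T:=\frac1n\sum_iT_i$.

\begin{tcolorbox}[title={\texttt{MEDFIT}: Estimation of $\bth$ from sign-corrupted responses}]
\textbf{Step I (Moment matching on five windows).} Split $[n]$ into five intervals, called \emph{windows}, whose sizes differ by at most one. On each window $J$, let $\widehat\bm^J$ be a least squares valley fit to $(T_i)_{i\in J}$, and let $\widehat\sigma_J$ be the root $s\ge0$ of
\begin{equation}\label{eq:match}
\sum_{i\in J}Q(\widehat m^J_i,s)=\sum_{i\in J}T_i^2 .
\end{equation}
Let $\widehat\sigma$ be the median of the five roots.

\medskip
\textbf{Step II (Valley regression with a selected range).} Put $w_D:=\widehat\sigma D^{3/2}/\sqrt n$ for $1\le D<L$, and $w_L:=\infty$. Let $(\widetilde\bm,\widehat D)$ minimize
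\[
\|\bT-\bu\|^2+\widehat\sigma^2D
\]
over $D\in[L]$ and $\bu\in\U$ with $\max_i|u_i-\bar T|\le w_D$.

\medskip
\textbf{Step III (Inversion).} Return $\widehat\theta_i:=f^\dagger(\widetilde m_i,\widehat\sigma)$ for $i\in[n]$.
\end{tcolorbox}

Ties are broken by taking the smallest $D$, and then the cone $\U_k$ with the smallest $k$. For given $k$ and $D$, the fit consists of two monotone least squares fits clipped to $[\bar T-w_D,\bar T+w_D]$. In particular, all fitted values are nonnegative. One pass of the pool adjacent violators algorithm in each direction gives the cost of every $k$, as in \cite{Stout}. So the fits take $O(n\log^2n)$ operations in total. The remaining computations are inversions of monotone scalar functions.

\subsection{Intuition for the three \texttt{MEDFIT} steps}

\noindent\underline{\textbf{Intuition for Step I:}}
Equation \eqref{eq:match} is the moment equation of \cite{SN}, with $\eta$ set to zero and a valley fit in place of an isotonic one. On a window where $\theta_i\le\sigma$ throughout, the equation may be ill conditioned, but the signal is too flat to cause much bias. On a window where $\theta_i>\sigma$ throughout, the bias may be larger, but the equation is well conditioned. A valley crosses the level $\sigma$ at most twice. So at least three windows are of one of these two kinds, and the median inherits their accuracy.

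\smallskip\noindent\underline{\textbf{Intuition for Step II:}}
The unrestricted fit has spikes, which cost $\sigma^2\log(n)/n$ even for a constant signal. Selecting the range removes this cost. Since the penalty never exceeds $\widehat\sigma^2L$, the selection does little harm to the local accuracy of the fit.

\smallskip\noindent\underline{\textbf{Intuition for Step III:}}
Take $\sigma=1$ and a signal of size about $\alpha\le1$. Inversion multiplies errors by $1/\alpha$. Applied to the error of the fit, this gives the second term of \eqref{eq:rate}. Applied to the error of $\widehat\sigma$, which has order $1/(\sqrt n\alpha^2)$, it gives the third.

\section{Analysis of \texttt{MEDFIT}: Upper bounds}\label{sec:upper}

Throughout this section $n\ge5$, $\sigma>0$, $\eta,V\ge0$ and $\bmu\in\Theta(\eta,V)$, and the adversary is arbitrary. We put
\[
a:=\frac\eta\sigma,\qquad v:=\frac V\sigma,\qquad d:=\min\Big\{1,\Big(\frac vn\Big)^{2/3}\Big\},\qquad
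\beta:=\min_{\text{windows }J}\ \frac1{|J|}\sum_{i\in J}\Big(\frac{\theta_i}{\sigma}\wedge1\Big)^2,
\]
and let $\alpha$ be as in \eqref{eq:rate}. Note that $\beta\ge(a\wedge1)^2$. We read $1/0$ as $\infty$.

The first result shows that the procedure is always defined.

\begin{theorem}[Equation \eqref{eq:match} always has a unique root]\label{thm:root}
For every data vector and every window $J$, equation \eqref{eq:match} has exactly one root $\widehat\sigma_J\ge0$. It satisfies $\widehat\sigma_J^2\lesssim\|\bT-\widehat\bm^J\|_J^2/|J|$.
\end{theorem}

The second result bounds the error of the estimated noise level.

\begin{theorem}[Accuracy of $\widehat\sigma$]\label{thm:sigma}
For $1\le t\le n$, with probability at least $1-C\ee^{-t}$,
\[
\frac{|\widehat\sigma-\sigma|}{\sigma}\lesssim d+\min\Big\{\Big(\frac tn\Big)^{1/4},\ \frac1\beta\Big(\frac tn\Big)^{1/2}\Big\}.
\]
\end{theorem}

For fixed $\eta>0$, $V$ and $\sigma$ this is the parametric rate $n^{-1/2}$. The key point is that the fit enters through its mean squared error $d$, whereas the bound of \cite[Theorem~8]{SN} involves $\sqrt d$. We can now state the main result.

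\begin{theorem}[Accuracy of $\widehat\bth$]\label{thm:main}
For every $t\ge1$, with probability at least $1-C\ee^{-t}$,
\begin{equation}\label{eq:main}
\frac1n\|\widehat\bth-\bth\|^2\lesssim\sigma^2\Big\{\rho_n(a,v)+\frac t{n\alpha^6}\Big\}.
\end{equation}
Consequently $\frac1n\E\|\widehat\bth-\bth\|^2\lesssim\sigma^2\rho_n(a,v)$. Moreover, for $1\le t\le n$, with probability at least $1-C\ee^{-t}$,
\begin{equation}\label{eq:few}
\frac1n\|\widehat\bth-\bth\|^2\lesssim\sigma^2\Big\{d+\frac{\log n+\sqrt t/\beta}{\sqrt n}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
The theorem improves \eqref{eq:SN} even under the assumptions of \cite{SN}. There $\alpha$ is bounded below. So at failure probability $p\le1/2$, the bound \eqref{eq:main} has order
\[
\min\{\sigma^2,(\sigma^2V/n)^{2/3}\}+\sigma^2\log(1/p)/n,
\]
while \eqref{eq:SN} has order $r_n/p$. The term $\sigma^2\log(n)/n$ has disappeared, and the factor $1/p$ has become an additive logarithmic term.
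\end{remark}

\begin{remark}
By Example~\ref{ex:sign}, every monotone signal with $\mu_n-\mu_1\le V$ has risk at most $C\sigma^2(d+n^{-1/4})$, whatever its signs. The bound \eqref{eq:few} is better for signals that cross zero but are not weak on a whole window. For instance, it gives $O(n^{-1/2}\log n)$ when $\mu_i=g(i/n)$ for a fixed strictly increasing $g:[0,1]\to\R$ and $\sigma$ is fixed.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Each of the three terms of \eqref{eq:rate} is necessary. For the first two we use staircase signals, as in \cite{BT,SN}. For the second term we place the staircase at height $\alpha\sigma$, where the observations carry little information. The third term comes from trading signal against noise.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $n\ge1$, $\eta,V\ge0$ and $\sigma>0$. Let $\mathbf{Pr}_{\bmu,s}$ be the law of the data in Example~\ref{ex:mixture} with noise level $s$. Then
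\[
\inf_{\widehat\bmu}\ \sup_{\bmu\in\mathcal S^\uparrow(\eta,V),\ s\in[\sigma/2,\sigma]}
\mathbf{Pr}_{\bmu,s}\Big(\frac1n\|\widehat\bmu-\bmu\|^2\ge c\,\sigma^2\rho_n\Big(\frac\eta\sigma,\frac V\sigma\Big)\Big)\ge\frac18 .
\]
\end{theorem}

The function $\rho_n(a,v)$ is nonincreasing in $a$ and nondecreasing in $v$, and $\rho_n(a,2v)\le2\rho_n(a,v)$. Hence Theorems~\ref{thm:main} and~\ref{thm:lower} together answer the core question.

\begin{corollary}[The minimax risk]
Let $n\ge5$, $\eta,V\ge0$ and $\sigma>0$. Let $\mathcal C$ be either $\mathcal S^\uparrow(\eta,V)$ or $\Theta(\eta,V)$. Then
\[
\inf_{\widehat\bth}\ \sup\ \frac1n\E\|\widehat\bth-\bth\|^2\asymp\sigma^2\rho_n\Big(\frac\eta\sigma,\frac V\sigma\Big),
\]
where the supremum is over $\bmu\in\mathcal C$, noise levels in $[\sigma/2,\sigma]$ and all adversaries. \texttt{MEDFIT} attains this order for all $(\eta,V,\sigma)$ simultaneously.
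\end{corollary}

\section{Conclusion}\label{sec:conc}

We have found the minimax risk of \texttt{ASCI} regression at every signal strength, together with an estimator that attains it adaptively. Sign corruption costs only a constant factor when $\eta\ge\sigma$, but it can cost a power of $n$ when $\eta$ is small.

Our analysis uses Gaussian errors, and some restriction beyond sub-Gaussian tails is unavoidable. The signal $\mu_i\equiv1$ with errors uniform on $\{\pm2\}$ and the signal $\mu_i\equiv2$ with errors uniform on $\{\pm1\}$ give the same law of $\bT$. It would be interesting to find the analogue of \eqref{eq:rate} for other identifiable scale families. We also leave open whether the logarithm in the supplementary bound \eqref{eq:few} is needed.

\appendix

\section{Mathematical Preliminaries}

The estimator and all of our statements are scale equivariant, so we take $\sigma=1$ from now on. Put $F(x):=f(x,1)$ and $F_0:=F(0)=\sqrt{2/\pi}$. Whatever the adversary does, $T_i=|\theta_i+Z_i|$, where $Z_i=\varepsilon_i$ if $\mu_i\ge0$ and $Z_i=-\varepsilon_i$ otherwise. The $Z_i$ are independent standard normal variables. Write
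\[
\bm:=\E\bT=F(\bth),\qquad \be:=\bT-\bm,\qquad e(I):=\sum_{i\in I}e_i .
\]
The $e_i$ are independent and centered, with variances at most one. Since $F$ is increasing, $\bth\in\U_k$ implies $\bm\in\U_k$.

We use three standard tools.
\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorems~5.5 and~5.6]{BLM}. The map $\mathbf Z\mapsto\be$ is $1$-Lipschitz. So a $B$-Lipschitz function of $\be$ is sub-Gaussian with variance factor $B^2$. It exceeds its mean by more than $B\sqrt{2t}$ with probability at most $\ee^{-t}$.
\item \emph{Bernstein's inequality} for the sub-exponential variables $e_i^2$. With probability at least $1-2\ee^{-t}$,
\begin{equation}\label{eq:bern}
\big|\|\be\|^2-\E\|\be\|^2\big|\lesssim\sqrt{nt}+t .
\end{equation}
\item \emph{Entropy of monotone vectors} \cite[Theorem~2.7.5]{VW}. The nondecreasing vectors in $[-B,B]^n$ have a Euclidean $\epsilon$-cover whose cardinality has logarithm at most $C\sqrt nB/\epsilon$.
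\end{itemize}

\subsection{Properties of the folded normal distribution}

We have $f(x,s)=sF(x/s)$ for $s>0$, and $F(x)=x(2\Phi(x)-1)+2\phi(x)$. Hence $F'=2\Phi-1$ and $F''=2\phi$, and for $x\ge0$,
\begin{equation}\label{eq:F}
c(x\wedge1)\le F'(x)\le x\wedge1,\qquad (F(x)-F_0)\wedge1\asymp(x\wedge1)^2 .
\end{equation}
From the definition, $|f(x,s)-f(x,s')|\le|s-s'|$ and $x\le f(x,s)\le x+s$. The latter gives
\begin{equation}\label{eq:crudeinv}
|f^\dagger(y,s)-y|\le s\qquad(y,s\ge0).
\end{equation}

Call $\psi:[0,\infty)\to\R$ \emph{regular} if it is Lipschitz and, on $(F_0,\infty)$, has a continuous second derivative that is bounded and integrable.

\begin{lemma}[Properties of $Q$]\label{lem:Q}
\begin{enumerate}
\item[(i)] The function $\nu(y):=Q(y,1)-y^2$ is regular and satisfies $\nu(m_i)=\E e_i^2$. Moreover $Q(y,s)-y^2\ge cs^2$ for all $y,s\ge0$.
\item[(ii)] For each $y\ge0$, the map $s\mapsto Q(y,s)$ is continuous and strictly increasing on $[0,\infty)$. With $\delta:=|s-1|$,
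\[
|Q(y,s)-Q(y,1)|\gtrsim\delta\,\{(\delta\wedge1)+(|y-F_0|\wedge1)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(x):=F'(x)-xF''(x)=\int_0^x2u^2\phi(u)\,du$. Then $H(x)\asymp(x\wedge1)^3$.

(i) On $[0,F_0]$ we have $\nu(y)=1-y^2$. For $y=F(x)$ we have $\nu(y)=1+x^2-F(x)^2=\operatorname{Var}|x+Z|$, and for $x>0$,
\[
\nu'(y)=\frac{2x}{F'(x)}-2y,\qquad \nu''(y)=\frac{2H(x)}{F'(x)^3}-2 .
\]
So $\nu''$ is bounded, by \eqref{eq:F}. It is integrable because $1-H(x)$ and $1-F'(x)$ are $O(x\phi(x))$ as $x\to\infty$, and $dy\le dx$. It follows that $\nu'$ is bounded, so $\nu$ is regular. Also $\nu$ is continuous, positive and tends to one at infinity, so $\nu\ge c$. Finally, $Q(y,s)-y^2=s^2\nu(y/s)$ for $s>0$, and $Q(y,0)=y^2$.

(ii) Continuity is clear for $s>0$, and follows from \eqref{eq:crudeinv} at $s=0$. If $y<sF_0$, then $\partial_sQ=2s$. If $y>sF_0>0$, let $x:=F^{-1}(y/s)$. Implicit differentiation gives $\partial_sf^\dagger=-2\phi(x)/F'(x)$, so
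\[
\partial_sQ(y,s)=\frac{2sH(x)}{F'(x)}\asymp s(x\wedge1)^2\asymp s\wedge(y-sF_0).
\]
In both cases $\partial_sQ\gtrsim s\wedge|y-sF_0|$, which proves strict monotonicity.

Now consider the segment between $1$ and $(1+s)/2$. It has length $\delta/2$ and lies in $[1/2,\infty)$. On it, the maximum of $u\mapsto|y-uF_0|$ is at least $|y-F_0|\vee(F_0\delta/4)$. The absolute value of an affine function is at least half its maximum on at least a quarter of any segment. Integrating the derivative bound over that quarter proves the inequality.
\end{proof}

For $x,z\ge0$ put $\omega_x(z):=z^2+\min\{z,z^2/x^2\}$, where the minimum is $z$ if $x=0$. This function is nondecreasing in $z$, and $\omega_x(Bz)\le B^2\omega_x(z)$ for $B\ge1$. Consequently $\omega_x(z_1+z_2+z_3)\le9\sum_j\omega_x(z_j)$.

\begin{lemma}[Stability of the inversion]\label{lem:inv}
For $x,y,s\ge0$,
\[
(f^\dagger(y,s)-x)^2\lesssim\omega_x\big(|y-F(x)|+|s-1|\big).
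\]
\end{lemma}

\begin{proof}
Let $x':=f^\dagger(y,s)$ and $z:=|F(x')-F(x)|$. Since $f(x',s)=y\vee sF_0$ and $F(x)=F(x)\vee F_0$, we have $z\le|y-F(x)|+2|s-1|$. Integrating \eqref{eq:F} over the upper half of the segment between $x$ and $x'$ gives $z\gtrsim|x'-x|\,((x\vee x')\wedge1)$. If $x\vee x'\ge1$, then $(x'-x)^2\lesssim z^2$. Otherwise both $(x'-x)^2\lesssim z$ and $x|x'-x|\lesssim z$.
\end{proof}

\subsection{Properties of isotonic and valley fits}

The isotonic least squares fit $\Pi\mathbf y$ of a vector $\mathbf y$ is given by
\[
(\Pi\mathbf y)_i=\min_{j\ge i}\max_{l\le i}\frac{y_l+\dots+y_j}{j-l+1},
\]
and on each of its level sets it equals the average of $\mathbf y$ \cite[Chapter~1]{RWD}. So $\Pi$ preserves the coordinatewise order and commutes with adding constants. A least squares valley fit is the projection onto some $\U_k$, and thus consists of two monotone fits. Hence every monotone or valley least squares fit $\widehat\bm$ to $\bT$ satisfies
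\begin{equation}\label{eq:orth}
\ip{\bT-\widehat\bm}{g(\widehat\bm)}=0\qquad\text{for every function }g .
\end{equation}
The sublevel sets of a valley are intervals, and a nondecreasing function of a valley is a valley. If $\bp$ is the projection of $\bT$ onto a closed convex set that contains $\bu$, then
\begin{equation}\label{eq:proj}
\|\bT-\bu\|^2\ge\|\bT-\bp\|^2+\|\bu-\bp\|^2 .
\end{equation}

The next lemma is a form of the local bound of Zhang \cite{Zhang}. We include his argument for completeness.

\begin{lemma}[Local risk]\label{lem:local}
Let $\bu$ be a fixed nondecreasing vector indexed by an interval $I$, and let $\widehat\bu$ be the isotonic fit to $(u_i+e_i)_{i\in I}$. If $\bu$ varies by at most $V_B$ on an interval $B\subseteq I$, then
\[
\E\|\widehat\bu-\bu\|_B^2\lesssim(|B|V_B^2)^{1/3}+\ell_n .
\]
The same holds for nonincreasing vectors and fits.
\end{lemma}

\begin{proof}
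For $i\in B$, let $q_i$ be the largest $q\ge1$ with $i+q-1\in B$ and $u_{i+q-1}-u_i\le q^{-1/2}$. Put $j:=i+q_i-1$. The min-max formula gives
\[
\widehat u_i-u_i\le q_i^{-1/2}+\max_{l\le i}\frac{|e([l,j])|}{j-l+1}.
\]
Group the lengths $j-l+1$ into the ranges $[2^rq_i,2^{r+1}q_i)$, $r\ge0$, and apply Doob's $L^2$ inequality to each. The second moment of the maximum is then at most $\sum_r4\cdot2^{r+1}q_i/(2^rq_i)^2=16/q_i$. So $\E(\widehat u_i-u_i)_+^2\lesssim1/q_i$.

If $q_i<q$, then either $i+q-1\notin B$, or $u_{i+q-1}-u_i>q^{-1/2}$. The increments $u_{i+q-1}-u_i$ within $B$ sum to at most $qV_B$. Hence at most $q+q^{3/2}V_B$ indices have $q_i<q$. Summing over the powers of two $q\le2|B|$,
\[
\sum_{i\in B}\frac1{q_i}\le\sum_q\frac2q\min\{|B|,q+q^{3/2}V_B\}
\lesssim\ell_n+\sum_q\min\Big\{\frac{|B|}q,q^{1/2}V_B\Big\}\lesssim\ell_n+(|B|V_B^2)^{1/3}.
\]
The negative parts, and the nonincreasing case, follow by symmetry.
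\end{proof}

Three statistics of the noise will be needed. With $I$ ranging over nonempty intervals, let
\[
M:=\max_I|e(I)|,\qquad \Lambda:=\max_I\frac{|e(I)|}{|I|^{1/3}},\qquad
W:=\max_I\ \sup\Big\{\sum_{i\in I}e_ih_i:\ \bh\text{ monotone on }I,\ \|\bh\|_I\le1\Big\}.
\]

\begin{lemma}[Size of the noise statistics]\label{lem:noise}
We have $\E\Lambda\lesssim n^{1/6}$. For $t\ge1$, with probability at least $1-2\ee^{-t}$, both $M\lesssim\sqrt{nt}$ and $W^2\lesssim\ell_n+t$.
\end{lemma}

\begin{proof}
Each interval $I$ is a disjoint union of dyadic intervals, with at most two of each length $2^j\le|I|$. There are at most $n/2^j$ dyadic intervals of length $2^j$ in $[n]$. The sub-Gaussian maximal inequality gives
\[
\E\Lambda\lesssim\sum_{j:\,2^j\le n}2^{-j/3}\,2^{j/2}\sqrt{\log(2n/2^j)}\lesssim n^{1/6}.
\]
Hence $\E M\le n^{1/3}\E\Lambda\lesssim\sqrt n$. Since $M$ is $\sqrt n$-Lipschitz in $\be$, its tail bound follows.

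For a fixed interval and a fixed direction of monotonicity, the supremum in $W$ is the norm of the monotone fit to $(e_i)_{i\in I}$. It is $1$-Lipschitz, and its mean is at most $C\sqrt{\ell_n}$ by Lemma~\ref{lem:local} with $\bu=\mathbf 0$. Take a union bound over the at most $2n^2$ choices.
\end{proof}

\begin{lemma}[A uniform bound over valleys]\label{lem:offset}
Let $\Gamma:=\min\{n,(n\osc(\bm)^2)^{1/3}\}$ and $t\ge1$. With probability at least $1-C\ee^{-t}$, every $\bu\in\U$ satisfies
\[
4\ip{\be}{\bu-\bm}\le\|\bu-\bm\|^2+C\Big(\Gamma+t+\min\big\{\ell_n,(n\|\bu-\bm\|_\infty^2)^{1/4}\big\}\Big).
\]
\end{lemma}

\begin{proof}
If $\Gamma=n$, use $4\ip\be\bh\le\|\bh\|^2+4\|\be\|^2$ and \eqref{eq:bern}. So assume $\Gamma<n$.

We begin with a standard localization. Let $\mathcal K\subseteq\R^n$ be closed under multiplication by scalars in $[0,1]$, and put $S(r):=\sup\{\ip\be\bh:\bh\in\mathcal K,\|\bh\|\le r\}$. Suppose that $\E S(r)\le r^2/8$ for all $r\ge r_0$. For $r:=r_0\vee8\sqrt{2t}$, concentration gives $S(r)\le r^2/4$ with probability at least $1-\ee^{-t}$. On this event, rescaling the vectors of norm larger than $r$ shows that
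\begin{equation}\label{eq:star}
4\ip\be\bh\le\|\bh\|^2+r_0^2+128t\qquad\text{for all }\bh\in\mathcal K .
\end{equation}

Let $\bu'$ be $\bu$ clipped to $[\min_im_i,\max_im_i]$. Put $\bh':=\bu'-\bm$ and $\bh'':=\bu-\bu'$. Then $h_i'h_i''\ge0$ for every $i$. So $\|\bh'\|^2+\|\bh''\|^2\le\|\bu-\bm\|^2$ and $\|\bh''\|_\infty\le\|\bu-\bm\|_\infty$. We treat the two parts separately.

The vector $\bh'$ lies in $\mathcal K:=\{\bh:\|\bh\|_\infty+\TV(\bh)\le5\osc(\bm)\}$. Each member of this set is a difference of two nondecreasing vectors bounded by $5\osc(\bm)$. The entropy bound and Dudley's inequality give $\E S(r)\lesssim(\sqrt n\osc(\bm)\,r)^{1/2}$. So \eqref{eq:star} applies to $\bh'$ with $r_0^2\lesssim\Gamma$.

The vector $\bh''$ is a nondecreasing function of $\bu$, so it is a valley. Splitting it into two monotone pieces gives $\ip\be{\bh''}\le\sqrt2W\|\bh''\|$. On the event of Lemma~\ref{lem:noise},
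\begin{equation}\label{eq:h1}
4\ip\be{\bh''}\le\|\bh''\|^2+8W^2\le\|\bh''\|^2+C(\ell_n+t).
\end{equation}
For a second bound, take $\mathcal K:=\{\bh\in\U:\|\bh\|_\infty\le w\}$. Let $\bh\in\mathcal K$ with $\|\bh\|\le r$, and let $s>0$. The sets $\{i:h_i>s\}$ and $\{i:h_i<-s\}$ together consist of at most three intervals, each of size at most $r^2/s^2$. Therefore
\[
\ip\be\bh=\int_0^w\big[e(\{i:h_i>s\})-e(\{i:h_i<-s\})\big]\,ds\le3\Lambda\int_0^w(r/s)^{2/3}\,ds=9\Lambda r^{2/3}w^{1/3}.
\]
So $\E S(r)\lesssim r^{2/3}(nw^2)^{1/6}$, and \eqref{eq:star} holds with $r_0^2\lesssim(nw^2)^{1/4}$. Apply this for each integer $j\ge1$, with $w=j^2/\sqrt n$ and with $t+j$ in place of $t$. Take a union bound, and use the smallest $j$ for which $\|\bh''\|_\infty\le j^2/\sqrt n$. With probability at least $1-\ee^{-t}$, for all $\bu$,
\begin{equation}\label{eq:h2}
4\ip\be{\bh''}\le\|\bh''\|^2+C\big((n\|\bh''\|_\infty^2)^{1/4}+t\big).
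\end{equation}
Add the bound for $\bh'$ to the better of \eqref{eq:h1} and \eqref{eq:h2}.
\end{proof}

The last two lemmas are deterministic. The first will control the moment equation.

\begin{lemma}[Plug-in functionals]\label{lem:plug}
Let $\widehat\bm$ be a least squares valley fit to $\bT$ on an interval $J$, and let $\psi$ be regular. Then
\[
\Big|\sum_{i\in J}\big(\psi(\widehat m_i)-\psi(m_i)\big)\Big|\le C_\psi\big(M+\|\widehat\bm-\bm\|_J^2\big),
\]
where $C_\psi$ depends only on $\psi$.
\end{lemma}

\begin{proof}
Restrict all vectors to $J$, and let $\bp:=\widehat\bm\vee F_0$. The set $I:=\{i:\widehat m_i<F_0\}$ is an interval. By \eqref{eq:orth} and $m_i\ge F_0$,
\[
\|\bp-\widehat\bm\|_1=\sum_{i\in I}(F_0-T_i)\le-e(I)\le M .
\]
So replacing $\widehat\bm$ by $\bp$ changes the sum by at most $C_\psi M$. Also $|p_i-m_i|\le|\widehat m_i-m_i|$. Taylor expansion at $p_i$, using the right derivative at $F_0$, gives
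\[
\Big|\sum_i\big(\psi(p_i)-\psi(m_i)\big)-\ip{\psi'(\bp)}{\bp-\bm}\Big|\le C_\psi\|\widehat\bm-\bm\|^2 .
\]
Since $\psi'(\bp)$ is a function of $\widehat\bm$, \eqref{eq:orth} yields
\[
\ip{\psi'(\bp)}{\bp-\bm}=\ip{\psi'(\bp)}{\bp-\widehat\bm}+\ip{\psi'(\bp)}{\be}.
\]
The first term has absolute value at most $C_\psi M$. By summation by parts, the second has absolute value at most $M\{\|\psi'(\bp)\|_\infty+\TV(\psi'(\bp))\}$. Finally, $\TV(\psi'(\bp))\le2\int_{F_0}^\infty|\psi''|$, because $\bp$ is a valley.
\end{proof}

The second lemma transfers local risk bounds from a fixed cone $\U_k$ to the fit of Step~II.

\begin{lemma}[Approximate valley fits]\label{lem:compare}
Suppose that $\bm\in\U_k$, and let $\bm^\circ$ be the projection of $\bT$ onto $\U_k$. If $\kappa\ge0$ and $\bu\in\U$ satisfies $\|\bT-\bu\|^2\le\|\bT-\bm^\circ\|^2+\kappa$, then
\[
\|\bu-\bm^\circ\|^2\le6\kappa+28W^2 .
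\]
\end{lemma}

\begin{proof}
Let $\bu\in\U_l$. If $l=k$, use \eqref{eq:proj}. Otherwise we may assume $l>k$, by reversing the indices. Put $A_1:=[1,k]$, $A_2:=(k,l]$ and $A_3:=(l,n]$. Let $\bp$ consist of the nonincreasing fit to $\bT$ on $A_1$ and the separate nondecreasing fits on $A_2$ and $A_3$. Thus $\bp$ is the projection of $\bT$ onto a convex cone that contains $\U_k$.

We first compare $\bp$ with $\bm^\circ$. Let $\bp'$ equal $\bp$ on $A_1$, $\bp\wedge m_l$ on $A_2$, and $\bp\vee m_l$ on $A_3$. Then $\bp'\in\U_k$. On $A_2$ we have $T_i\le m_l+e_i$, so $\bp-m_l$ is bounded above by the isotonic fit to $(e_i)_{i\in A_2}$. Hence $\|\bp-\bp'\|_{A_2}\le W$. Likewise $T_i\ge m_l+e_i$ on $A_3$, which gives $\|\bp-\bp'\|_{A_3}\le W$. Applying \eqref{eq:orth} on each piece,
\[
\|\bT-\bm^\circ\|^2\le\|\bT-\bp'\|^2=\|\bT-\bp\|^2+\|\bp-\bp'\|^2\le\|\bT-\bp\|^2+2W^2 .
\]
By \eqref{eq:proj} and the hypothesis on $\bu$, it follows that
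\begin{equation}\label{eq:cmp}
\|\bm^\circ-\bp\|^2\le2W^2,\qquad \|\bT-\bu\|^2-\|\bT-\bp\|^2\le\kappa+2W^2 .
\end{equation}

Next we compare $\bp$ with $\bu$. For $j=1,3$, \eqref{eq:proj} gives $\|\bT-\bu\|_{A_j}^2-\|\bT-\bp\|_{A_j}^2\ge\|\bu-\bp\|_{A_j}^2$. On $A_2$ the vector $\bu-\bm$ is nonincreasing, so
\[
\|\bT-\bu\|_{A_2}^2-\|\be\|_{A_2}^2\ge\|\bu-\bm\|_{A_2}^2-2W\|\bu-\bm\|_{A_2}\ge\tfrac12\|\bu-\bm\|_{A_2}^2-2W^2 .
\]
Also $\|\be\|_{A_2}^2-\|\bT-\bp\|_{A_2}^2\ge\|\bm-\bp\|_{A_2}^2$ by \eqref{eq:proj}. Add these inequalities and use $x^2/2+y^2\ge(x+y)^2/3$ to get
\[
\|\bT-\bu\|^2-\|\bT-\bp\|^2\ge\tfrac13\|\bu-\bp\|^2-2W^2 .
\]
With \eqref{eq:cmp} this gives $\|\bu-\bp\|^2\le3\kappa+12W^2$, and the lemma follows from the triangle inequality.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

The bounds to be proved are nonincreasing in $a$ and nondecreasing in $v$. So we may take $a=\min_i\theta_i$ and $v=\osc(\bth)$. By \eqref{eq:F},
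\begin{equation}\label{eq:osc}
\osc(\bm)\le v\,((a+v)\wedge1),\qquad\text{and hence}\qquad\Gamma\le nd .
\end{equation}
We write $\tau:=\sqrt{t/n}$ and $\tau_*:=\min\{\sqrt\tau,\tau/\beta\}$. Every window has $n/9\le|J|\le n$.

\subsection{Proof of Theorem~\ref{thm:root}}

By Lemma~\ref{lem:Q}, the left side of \eqref{eq:match} is continuous, strictly increasing and unbounded in $s$. At $s=0$ it equals $\|\widehat\bm^J\|_J^2$. By \eqref{eq:orth},
\[
\|\bT\|_J^2-\|\widehat\bm^J\|_J^2=\|\bT-\widehat\bm^J\|_J^2\ge0 .
\]
So there is exactly one root. At this root, Lemma~\ref{lem:Q}(i) gives
\[
c|J|\widehat\sigma_J^2\le\sum_{i\in J}\big\{Q(\widehat m_i^J,\widehat\sigma_J)-(\widehat m_i^J)^2\big\}=\|\bT-\widehat\bm^J\|_J^2 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sigma}}

Apply \eqref{eq:bern} and Lemma~\ref{lem:offset} to each of the five windows, and Lemma~\ref{lem:noise} to $[n]$. We work on the intersection of these events, which has probability at least $1-C\ee^{-t}$.

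\smallskip\noindent\emph{One window.} Fix $J$, restrict all vectors to it, and write $\widehat\bm=\widehat\bm^J$. Let $\Gamma_J\le\Gamma$ be the quantity of Lemma~\ref{lem:offset} for this window. Put
\[
\zeta:=\tau+\frac{\Gamma_J}n,\qquad \delta:=|\widehat\sigma_J-1|,\qquad \beta_J:=\frac1{|J|}\sum_{i\in J}(\theta_i\wedge1)^2 .
\]
Since $1\le t\le n$, we have $\ell_n+t\lesssim n\tau$. The vector $\bm$ is a valley, so the optimality of $\widehat\bm$ and Lemma~\ref{lem:offset} give
\[
0\le\|\be\|^2-\|\bT-\widehat\bm\|^2=2\ip\be{\widehat\bm-\bm}-\|\widehat\bm-\bm\|^2\le Cn\zeta-\tfrac12\|\widehat\bm-\bm\|^2 .
\]
Thus both $\|\widehat\bm-\bm\|^2$ and $\|\be\|^2-\|\bT-\widehat\bm\|^2$ lie in $[0,Cn\zeta]$. Theorem~\ref{thm:root} and \eqref{eq:bern} also give $\widehat\sigma_J^2\lesssim\|\be\|^2/n\lesssim1$, so $\delta\lesssim1$.

Using \eqref{eq:orth} and $\sum_i\nu(m_i)=\E\|\be\|^2$, we can write the error of equation \eqref{eq:match} at $s=1$ as
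\[
\sum_iQ(\widehat m_i,1)-\|\bT\|^2=\sum_i\big(\nu(\widehat m_i)-\nu(m_i)\big)+\big(\E\|\be\|^2-\|\be\|^2\big)+\big(\|\be\|^2-\|\bT-\widehat\bm\|^2\big).
\]
Each of the three terms has absolute value at most $Cn\zeta$. For the first this is Lemma~\ref{lem:plug}, and for the second it is \eqref{eq:bern}.

The function $\psi(y):=1-\exp(-(y-F_0)_+)$ is regular, and $\psi(y)\le|y-F_0|\wedge1$. The differences $Q(\widehat m_i,\widehat\sigma_J)-Q(\widehat m_i,1)$ all have the same sign. So Lemma~\ref{lem:Q}(ii), together with $\delta\lesssim1$, gives
\[
\delta\Big(\delta+\frac1{|J|}\sum_i\psi(\widehat m_i)\Big)\lesssim\zeta .
\]
By Lemma~\ref{lem:plug} and \eqref{eq:F}, the average in this display is at least $c\beta_J-C\zeta$. Hence $\delta(\delta+\beta_J)\lesssim\zeta+\delta\zeta\lesssim\zeta$, which means that
\begin{equation}\label{eq:window}
\delta\lesssim\min\{\sqrt\zeta,\ \zeta/\beta_J\}.
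\end{equation}

\smallskip\noindent\emph{The median.} The set $\{i\in[n]:\theta_i\le1\}$ is an interval. So at least three windows are either contained in it or disjoint from it. In the first case $\Gamma_J\le n^{1/3}$, so $\zeta\le2\tau$, and \eqref{eq:window} gives $\delta\lesssim\tau_*$. In the second case $\beta_J=1$, and \eqref{eq:window} gives $\delta\lesssim\tau+d\le\tau_*+d$. The median of five numbers lies between the smallest and the largest of any three of them. Therefore $|\widehat\sigma-1|\lesssim d+\tau_*$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bD:=\widetilde\bm-\bm$. We use a bounded number of events, each of probability at least $1-C\ee^{-t}$, and work on their intersection.

\smallskip\noindent\emph{Part 1: Reduction to $\widehat\sigma\in[1/2,2]$.}
Theorem~\ref{thm:root} gives $\widehat\sigma^2\lesssim\|\be\|^2/n$. Comparing with the pair $(\bm,L)$ in Step~II, and using $L\lesssim n$, we get
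\[
\|\bT-\widetilde\bm\|^2\le\|\be\|^2+\widehat\sigma^2L\lesssim\|\be\|^2 .
\]
So $\|\bD\|^2\lesssim\|\be\|^2$. By \eqref{eq:crudeinv}, $|\widehat\theta_i-\theta_i|\le\widehat\sigma+|\Delta_i|+1$. Then \eqref{eq:bern} gives
\[
\frac1n\|\widehat\bth-\bth\|^2\lesssim1+\frac tn .
\]
For any universal $c_1\in(0,1)$, this proves \eqref{eq:main} and \eqref{eq:few} when $d+t/n\ge c_1$. Assume from now on that $d+t/n<c_1$. If $c_1$ is small enough, Theorem~\ref{thm:sigma} gives
\begin{equation}\label{eq:sighat}
|\widehat\sigma-1|\le C(d+\tau_*)\le\tfrac12 .
\end{equation}

\smallskip\noindent\emph{Part 2: The global error of the fit.} We show that
\begin{equation}\label{eq:global}
\|\bD\|^2\lesssim\Gamma+t .
\end{equation}
Let $D_0$ be the smallest $D\in[L]$ with $w_D\ge\max_i|m_i-\bar T|$. By Lemma~\ref{lem:noise}, this maximum is at most $\osc(\bm)+M/n\le\osc(\bm)+C\tau$. So $D_0\lesssim(n\osc(\bm)^2)^{1/3}+t$. Since also $D_0\le L\lesssim n$, we have $D_0\lesssim\Gamma+t$. The pair $(\bm,D_0)$ is feasible in Step~II, and hence
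\begin{equation}\label{eq:basic}
\|\bD\|^2+\widehat\sigma^2\widehat D\le2\ip\be\bD+\widehat\sigma^2D_0 .
\end{equation}
Let $D_*:=\widehat D\vee D_0$. If $D_*<L$, then $\|\bD\|_\infty\le2w_{D_*}\le4D_*^{3/2}/\sqrt n$. If $D_*=L$, then $\ell_n\le D_*^{1/2}$. In both cases
\[
\min\{\ell_n,(n\|\bD\|_\infty^2)^{1/4}\}\le2D_*^{3/4}\le2\widehat D^{3/4}+2D_0 .
\]
Lemma~\ref{lem:offset} and \eqref{eq:basic} now give
\[
\tfrac12\|\bD\|^2+\tfrac14\widehat D\le C(\Gamma+t)+C\widehat D^{3/4}.
\]
The function $Cx^{3/4}-x/4$ is bounded above on $[0,\infty)$, and $t\ge1$. This proves \eqref{eq:global}.

\smallskip\noindent\emph{Part 3: The weighted error of the fit.} Fix $\lambda\in(0,1]$ and put $\gamma_i:=(\theta_i\vee\lambda)\wedge1$. We show that
\begin{equation}\label{eq:weighted}
\frac1n\sum_{i=1}^n\frac{\Delta_i^2}{\gamma_i^2}\lesssim d+(n\lambda)^{-2/3}+\frac{L+t}{n\lambda^2}.
\end{equation}
Let $A:=\{i:\theta_i<1\}$. Outside $A$ we have $\gamma_i=1$, so those indices are covered by \eqref{eq:global} and \eqref{eq:osc}.

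Choose $k$ with $\bth\in\U_k$, and let $\bm^\circ$ be the projection of $\bT$ onto $\U_k$. The pair $(\bm^\circ,L)$ is feasible in Step~II. So Lemma~\ref{lem:compare} applies to $\widetilde\bm$ with $\kappa=4L$. With Lemma~\ref{lem:noise} it gives
\begin{equation}\label{eq:tooracle}
\sum_{i\in A}\frac{(\widetilde m_i-m_i^\circ)^2}{\gamma_i^2}\le\frac{\|\widetilde\bm-\bm^\circ\|^2}{\lambda^2}\lesssim\frac{L+t}{\lambda^2}.
\end{equation}

For $j\ge0$ let $B_j:=\{i\in A:2^j\lambda\le\gamma_i<2^{j+1}\lambda\}$. This set meets each of $[1,k]$ and $(k,n]$ in an interval. On $B_j$ we have $\theta_i\le2^{j+1}\lambda$, so $0\le m_i-F_0\le(2^{j+1}\lambda)^2$ by \eqref{eq:F}. Lemma~\ref{lem:local}, applied on each side of $k$, yields
\[
\E\sum_{i\in A}\frac{(m_i^\circ-m_i)^2}{\gamma_i^2}\lesssim\sum_{j\ge0}\frac{n^{1/3}(2^j\lambda)^{4/3}+\ell_n}{(2^j\lambda)^2}\lesssim n^{1/3}\lambda^{-2/3}+\frac{\ell_n}{\lambda^2}.
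\]
Projection onto $\U_k$ is $1$-Lipschitz. So the square root of the sum on the left is a $(1/\lambda)$-Lipschitz function of $\be$. With probability at least $1-\ee^{-t}$, that sum is therefore at most $C\{n^{1/3}\lambda^{-2/3}+(\ell_n+t)/\lambda^2\}$. Together with \eqref{eq:tooracle}, this proves \eqref{eq:weighted}.

\smallskip\noindent\emph{Part 4: Inversion.} For all $z\ge0$,
\begin{equation}\label{eq:omega}
\omega_{\theta_i}(z)\le\frac{2z^2}{\gamma_i^2}+\lambda^2\mathbf 1\{a<\lambda\}.
\end{equation}
This is immediate if $\theta_i\ge\lambda$. Otherwise $a<\lambda=\gamma_i$, and it follows from $z\le z^2/\lambda^2+\lambda^2$. Also $\omega_{\theta_i}(d)\le2d$, since $d\le1$. So Lemma~\ref{lem:inv} and \eqref{eq:sighat} give
\begin{equation}\label{eq:assemble}
\frac1n\|\widehat\bth-\bth\|^2\lesssim d+\frac1n\sum_i\frac{\Delta_i^2}{\gamma_i^2}+\lambda^2\mathbf 1\{a<\lambda\}+\max_i\omega_{\theta_i}(\tau_*).
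\end{equation}

To prove \eqref{eq:main}, take $\lambda=\alpha$. If $a<\alpha$, then $\alpha=n^{-1/8}$ and $\alpha^2=1/(n\alpha^6)$. So the indicator term is at most $1/(n\alpha^6)$. Next, $\sqrt\tau\ge n^{-1/4}$ and $\beta\ge(a\wedge1)^2$, so $\tau_*=\tau/(\sqrt\tau\vee\beta)\le\tau/\alpha^2$. By \eqref{eq:omega}, the last term of \eqref{eq:assemble} is at most $3t/(n\alpha^6)$. For the weighted sum there are two cases.
\begin{itemize}
\item If $v\le\alpha$, then $\osc(\bm)\le2\alpha v$ by \eqref{eq:osc}. By \eqref{eq:global},
\[
\frac1n\sum_i\frac{\Delta_i^2}{\gamma_i^2}\lesssim\frac{(n\alpha^2v^2)^{1/3}+t}{n\alpha^2}=\Big(\frac v{n\alpha^2}\Big)^{2/3}+\frac t{n\alpha^2}.
\]
\item If $v>\alpha$, then the second term of $\rho_n(a,v)$ equals $(n\alpha)^{-2/3}$. Since $L\lesssim n^{1/6}\le n^{1/3}\alpha^{4/3}$, we have $L/(n\alpha^2)\lesssim(n\alpha)^{-2/3}$. So \eqref{eq:weighted} bounds the weighted sum by $C\{d+(n\alpha)^{-2/3}+t/(n\alpha^2)\}$.
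\end{itemize}
This proves \eqref{eq:main}. Integrating over $t$ gives the bound in expectation.

To prove \eqref{eq:few}, take $\lambda^4=\min\{1,(L+t)/n\}\asymp(L+t)/n$. Then $\lambda^4\ge1/n$, so $(n\lambda)^{-2/3}\le\lambda^2$. The right side of \eqref{eq:weighted} is thus at most $d+C\lambda^2$. Also $\tau_*\le1$, so $\omega_{\theta_i}(\tau_*)\le2\tau_*\le2\tau/\beta$. Now \eqref{eq:assemble} bounds the loss by $C\{d+\sqrt{(L+t)/n}+\tau/\beta\}$. Since $\beta\le1$, this is \eqref{eq:few}.\qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Mathematical Preliminaries}

\begin{lemma}[Divergences between symmetric mixtures]\label{lem:KL}
\begin{enumerate}
\item[(i)] For all $x,y\ge0$, $\KL(P_{y,1}\|P_{x,1})\le(y-x)^2/2$.
\item[(ii)] For $x,y\in[0,2]$, $\KL(P_{y,1}\|P_{x,1})\lesssim(y^2-x^2)^2$.
\item[(iii)] Let $0\le x\le y\le1/4$, $\delta:=y^2-x^2$ and $s^2:=1-\delta$. Then $\KL(P_{y,s}\|P_{x,1})\lesssim\delta^2y^4$.
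\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the data processing inequality, applied to multiplication by a fair random sign.

For the other parts we use Hermite expansions, as in \cite{WY}. Let $0<s\le1$, and let $p_{y,s}$ be the density of $X\sim P_{y,s}$. The Hermite polynomials $\mathrm{He}_j$ form an orthogonal basis of $L^2(\phi)$, with squared norms $j!$. Their generating function gives
\[
\sum_{j\ge0}\frac{u^j}{j!}\E\,\mathrm{He}_j(X)=\E\,\ee^{uX-u^2/2}=\cosh(yu)\,\ee^{(s^2-1)u^2/2}.
\]
Write $\cosh(yu)\ee^{(s^2-1)u^2/2}-\cosh(xu)=\sum_kg_ku^{2k}$. We have $p_{y,s}/\phi\in L^2(\phi)$ and $p_{x,1}\ge\ee^{-x^2/2}\phi$. Bounding the divergence by the $\chi^2$ divergence, and using Parseval's identity,
\begin{equation}\label{eq:parseval}
\KL(P_{y,s}\|P_{x,1})\le\ee^{x^2/2}\int\frac{(p_{y,s}-p_{x,1})^2}{\phi}=\ee^{x^2/2}\sum_k(2k)!\,g_k^2 .
\end{equation}

In (ii) we have $|g_k|=|y^{2k}-x^{2k}|/(2k)!\le k4^{k-1}|y^2-x^2|/(2k)!$, and the claim follows.

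For (iii), write $\cosh(z)\ee^{-z^2/2}=\sum_kb_kz^{2k}$. Then $b_1=0$. Comparing coefficients with those of $\ee^{z^2}$ gives $|b_k|\le1/k!$. Moreover
\[
\sum_kg_ku^{2k}=\ee^{x^2u^2/2}\sum_{k\ge2}b_k(y^{2k}-x^{2k})u^{2k},
\]
so $g_0=g_1=0$. Since $y^{2k}-x^{2k}\le k\delta y^{2k-2}$, the coefficients of this series are bounded in absolute value by those of $\delta u^2\ee^{2y^2u^2}$. That is, $|g_k|\le\delta(2y^2)^{k-1}/(k-1)!$. Using $(2k)!/((k-1)!)^2\le k^24^k$, we get
\[
\sum_{k\ge2}(2k)!\,g_k^2\le4\delta^2\sum_{k\ge2}k^2(16y^4)^{k-1}\lesssim\delta^2y^4 .
\]
Now apply \eqref{eq:parseval}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, take $\sigma=1$, $\eta=a$ and $V=v$. It is enough to prove the bound for each term of \eqref{eq:rate} separately. We use one testing fact, which follows from Pinsker's inequality. If two laws have Kullback--Leibler divergence at most $1/2$, then the two error probabilities of any test between them sum to at least $1/2$. The reductions below are those of Le Cam and Assouad \cite[Chapter~2]{Tsybakov}.

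\smallskip\noindent\emph{The third term.} Consider two constant signals with values $x,y\ge a$, and suppose that the two laws of the data have divergence at most $1/2$. Test between them by choosing the signal nearer to $\widehat\bmu$. This shows that, under one of the two laws, the loss is at least $(y-x)^2/4$ with probability at least $1/4$.

If $\alpha\ge1/8$, take $x=a$ and $y=a+n^{-1/2}$, both with noise level one. Lemma~\ref{lem:KL}(i) bounds the divergence by $1/2$, and $(y-x)^2=1/n\gtrsim1/(n\alpha^6)$.

If $\alpha<1/8$, then $\alpha\ge a$. For a small universal $c_2\in(0,1]$, take
\[
x=\alpha,\qquad \delta=\frac{c_2}{\sqrt n\,\alpha^2},\qquad y^2=x^2+\delta .
\]
Give $x$ the noise level $1$, and give $y$ the noise level $\sqrt{1-\delta}$. Since $\alpha\ge n^{-1/8}$, we have $\delta\le\alpha^2$. So $y\le\sqrt2\alpha\le1/4$, and both noise levels lie in $[1/2,1]$. By Lemma~\ref{lem:KL}(iii), the divergence is at most $Cn\delta^2\alpha^4=Cc_2^2\le1/2$. Finally,
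\[
(y-x)^2=\frac{\delta^2}{(x+y)^2}\ge\frac{c_2^2}{9n\alpha^6}.
\]

\smallskip\noindent\emph{A staircase bound.} Let $x_0\ge a$, $0\le h\le v$ and $q\ge\alpha^2$. Suppose that
\[
\KL(P_{y,1}\|P_{x,1})\le q(y-x)^2\qquad\text{for all }x,y\in[x_0,x_0+h].
\]
Put $\kappa:=(qnh^2)^{1/3}$. We claim that the theorem holds with $\rho_n$ replaced by
\begin{equation}\label{eq:stair}
\frac{\kappa\wedge n}{qn}.
\end{equation}
If $\kappa<1$, this quantity is at most $1/(n\alpha^6)$, which we have already treated. Otherwise let $K:=n\wedge\lceil\kappa\rceil$ and $\epsilon:=\sqrt{K/(8qn)}$. Since $K\le2\kappa$, we have $\epsilon\le h/K$.

Split $[n]$ into $K$ consecutive intervals with sizes in $[n/(2K),2n/K]$. For $\mathbf z\in\{0,1\}^K$, let $\bmu^{\mathbf z}$ equal $x_0+(j-1)h/K+\epsilon z_j$ on the $j$th interval. These signals lie in $\mathcal S^\uparrow(a,v)$ and take values in $[x_0,x_0+h]$. At noise level one, changing a single $z_j$ gives a divergence of at most $(2n/K)q\epsilon^2=1/4$.

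Given an estimator $\widehat\bmu$, decode $z_j$ by choosing the candidate value nearer to the average of $\widehat\bmu$ on the $j$th interval. By the testing fact, the expected number of decoding errors, averaged over $\mathbf z$, is at least $K/4$. There are never more than $K$ errors. So for some $\mathbf z$, there are at least $K/8$ errors with probability at least $1/8$. Each error contributes at least $(n/(2K))\epsilon^2/4$ to $\|\widehat\bmu-\bmu^{\mathbf z}\|^2$. On that event the loss is at least $\epsilon^2/64=K/(512qn)$, which proves the claim.

\smallskip\noindent\emph{The first term.} Take $x_0=a$, $h=v$ and $q=1$, as Lemma~\ref{lem:KL}(i) allows. Then \eqref{eq:stair} equals $\min\{1,(v/n)^{2/3}\}$.

\smallskip\noindent\emph{The second term.} If $\alpha=1$, the second term of \eqref{eq:rate} is at most the first. Otherwise $\alpha\ge a$, and we take $x_0=\alpha$ and $h=v\wedge\alpha$. By Lemma~\ref{lem:KL}(ii), we may take $q=C\alpha^2$ with $C\ge1$. Here $\kappa\le(Cn)^{1/3}\lesssim n$, so \eqref{eq:stair} has order
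\[
\frac\kappa{qn}=\Big(\frac h{qn}\Big)^{2/3}\asymp\Big(\frac{v\wedge\alpha}{n\alpha^2}\Big)^{2/3}.
\]
This completes the proof.\qed

\end{document}
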